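# A short proof of two porosity theorems for stochastic feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2022 Barshad, Reich and Zaslavski proved two porosity theorems for measurable families of nonexpansive mappings with values in a bounded, closed and convex subset of a Banach space. Outside σ-porous sets, the random products of a sequence of averaged operators are uniformly weakly ergodic, and the powers of a single averaged operator converge uniformly to its unique fixed point. We give a short proof of both theorems under their original hypotheses. It rests on one inequality for the limiting diameter of the ranges of the products, and it requires no estimate of the number of iterations.

**Mathematics Subject Classification (2010):** 47H09, 47J25, 54E50, 54E52.

**Keywords:** Almost common fixed point, Banach space, infinite product, nonexpansive mapping, porous set, stochastic feasibility problem.

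## 1. Introduction and background

A stochastic feasibility problem asks for a point which is fixed by almost every member of a measurable family of mappings. One way to look for such a point is to average the family and iterate the resulting operator. Gabour, Reich and Zaslavski [5] studied methods of this kind by means of Baire category, and Barshad, Reich and Zaslavski treated unbounded sets in [2]. For mappings with values in a bounded set, the latter authors showed in [3] that the exceptional sets are σ-porous. Our purpose is to simplify the proofs of the two theorems of [3], whose setting we now describe.

Let $(Y,\rho)$ be a complete pseudo-metric space, and write $B(y,r)$ for its open balls. A set $E\subset Y$ is *porous* if there are $\alpha\in(0,1)$ and $r_0>0$ such that, whenever $y\in Y$ and $0<r\le r_0$, the set $B(y,r)\setminus E$ contains an open ball of radius $\alpha r$. Countable unions of porous sets are called *σ-porous*.

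Throughout the paper, $(X,\|\cdot\|)$ is a Banach space, $F\subset X$ is nonempty, bounded, closed and convex, $K$ is any set with $F\subset K\subset X$, and $(\Omega,\mathcal A,\mu)$ is a probability space. The nonexpansive mappings from $K$ into $F$ form a complete metric space $\mathcal N$ under the uniform distance.

Let $\mathcal N_\Omega$ consist of those $T:\Omega\to\mathcal N$ for which $\omega\mapsto T(\omega)x$ is (strongly) measurable for every $x\in K$. These functions are bounded, so we may form the Bochner integrals

$$\widetilde Tx:=\int_\Omega T(\omega)x\,d\mu(\omega),\qquad x\in K.$$

Every closed half-space containing $F$ contains $\widetilde Tx$, and hence $\widetilde Tx\in F$. Integration against $\mu$ also preserves nonexpansiveness, so $\widetilde T\in\mathcal N$.

Let $\mathcal M_\Omega$ be the space of sequences in $\mathcal N_\Omega$. To handle both spaces together, we write their elements as families $T=\{T_i\}_{i\in I}$, where $I=\{1,2,\dots\}$ for $\mathcal M_\Omega$ and $I=\{1\}$ for $\mathcal N_\Omega$. In either case the pseudo-metric of [3] is

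$$\rho(T,S):=\sup\left\{\|\widetilde T_ix-\widetilde S_ix\|: i\in I,\ x\in K\right\}.$$

Both spaces are complete, because $\mathcal N$ is complete and each of its elements is the average of a constant family.

A point $p\in K$ is an *almost common fixed point* of $T$ if $T_i(\omega)p=p$ for every $i\in I$ and almost every $\omega\in\Omega$. Integrating, we see that such a point is fixed by every $\widetilde T_i$.

Porosity theorems for the powers of a nonexpansive mapping go back to de Blasi and Myjak [4]. Infinite products were treated by Reich and Zaslavski [9]. The proof in [3] fixes three auxiliary sequences of parameters, one of which counts iterations, and reaches a contradiction by means of a telescoping sum. This is done once for each of the two spaces. Another route is to show first that the typical mapping is contractive in the sense of Rakotch [7]; see [8] and the proof of Theorem 3.1 in [1]. That route yields a stronger property, but it needs a second argument to pass from contractivity to the convergence of powers or products.

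We work instead with a single number, the limiting diameter of the ranges of the products. This limit exists by monotonicity, and passing to it in a one-step estimate gives the porosity directly. The ingredients are not new. The perturbation towards a constant mapping and the one-step estimate (3.2) are standard and appear in both [1] and [3]. The principle that errors of size $\delta$ in a $q$-contraction have an asymptotic effect of order $\delta/(1-q)$ is familiar from the stability theory of iterations; see Ostrowski [6]. Our contribution is to apply this principle to the limiting diameter, which removes the iteration count, the argument by contradiction and the intermediate notion of contractivity. No result of the papers just cited is used in the proofs.

Section 2 contains the two theorems. The only lemma is established in Section 3, and the theorems are deduced from it in Section 4.

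## 2. Statements of the main results

The following are Theorems 2.1 and 2.2 of [3]. The standing assumptions of Section 1 are in force.

**Theorem 2.1.** *There is a set $\mathcal F\subset\mathcal M_\Omega$ with σ-porous complement such that every $T=\{T_n\}_{n=1}^\infty\in\mathcal F$ has the following properties.*

*(a) Given $\varepsilon>0$, one can find a positive integer $N$ such that*

$$\left\|\widetilde T_{s(n)}\cdots\widetilde T_{s(1)}x-\widetilde T_{s(n)}\cdots\widetilde T_{s(1)}y\right\|<\varepsilon$$

*for all $n\ge N$, all $s:\{1,2,\dots\}\to\{1,2,\dots\}$ and all $x,y\in K$.*

*(b) If $T$ has an almost common fixed point $p$, then it has no other, and for every such $s$ we have $\widetilde T_{s(n)}\cdots\widetilde T_{s(1)}x\to p$ as $n\to\infty$, uniformly in $x\in K$.*

**Theorem 2.2.** *There is a set $\mathcal F\subset\mathcal N_\Omega$ with σ-porous complement such that, for every $T\in\mathcal F$, the operator $\widetilde T$ has exactly one fixed point $x_T\in K$, and $\widetilde T^nx\to x_T$ as $n\to\infty$, uniformly in $x\in K$. Every almost common fixed point of $T$ equals $x_T$. In particular, if such a point exists, then it is unique.*

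## 3. An auxiliary result

Let $Y$ be either $\mathcal M_\Omega$ or $\mathcal N_\Omega$. For $S\in Y$ and $n\ge1$, put

$$d_n(S):=\sup\|Px-Py\|,$$

where the supremum is taken over all $x,y\in K$ and all products $P=\widetilde S_{i_n}\cdots\widetilde S_{i_1}$ with $i_1,\dots,i_n\in I$. The factors are nonexpansive and take values in $F\subset K$, so

$$\operatorname{diam}F\ge d_1(S)\ge d_2(S)\ge\dots\ge0.$$

Hence the *limiting diameter* $d(S):=\lim_{n\to\infty}d_n(S)$ exists and is finite.

**Lemma 3.1.** *For every $\varepsilon>0$, the set $\mathcal G_\varepsilon:=\{S\in Y:d(S)\ge2\varepsilon\}$ is porous in $Y$.*

*Proof.* Fix $z\in F$ and $D>\operatorname{diam}F$. Given $T\in Y$ and $\gamma\in(0,1]$, set

$$A_i(\omega)x:=(1-\gamma)T_i(\omega)x+\gamma z.\tag{3.1}$$

Since $F$ is convex, $A\in Y$. We have $\widetilde A_i=(1-\gamma)\widetilde T_i+\gamma z$, so each $\widetilde A_i$ is $(1-\gamma)$-Lipschitz and $\rho(A,T)\le\gamma D$. For any $S\in Y$, $i\in I$ and $u,v\in K$, the triangle inequality gives

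$$\|\widetilde S_iu-\widetilde S_iv\|\le(1-\gamma)\|u-v\|+2\rho(S,A).\tag{3.2}$$

Taking $u=Px$ and $v=Py$, where $P$ is a product of $n$ factors $\widetilde S_j$, we obtain $d_{n+1}(S)\le(1-\gamma)d_n(S)+2\rho(S,A)$. Letting $n\to\infty$ yields

$$\gamma\,d(S)\le2\rho(S,A).\tag{3.3}$$

Thus $B(A,\gamma\varepsilon)$ misses $\mathcal G_\varepsilon$. As $\rho(A,T)\le\gamma D$, it follows that

$$B(A,\gamma\varepsilon)\subset B\big(T,\gamma(D+\varepsilon)\big)\setminus\mathcal G_\varepsilon .$$

Since $T\in Y$ and $\gamma\in(0,1]$ are arbitrary, this is the definition of porosity with $r_0=D+\varepsilon$ and $\alpha=\varepsilon/(D+\varepsilon)$. □

## 4. Proofs of the main results

In both spaces we take $\mathcal F:=\{T\in Y:d(T)=0\}$. Its complement $\bigcup_{k=1}^\infty\mathcal G_{1/k}$ is σ-porous by Lemma 3.1.

*Proof of Theorem 2.1.* Let $T\in\mathcal F$. Assertion (a) is precisely the statement that $d_n(T)\to0$. An almost common fixed point $p$ is fixed by every $\widetilde T_i$, so

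$$\left\|\widetilde T_{s(n)}\cdots\widetilde T_{s(1)}x-p\right\|\le d_n(T)\to0$$

for all $s$ and all $x\in K$. This gives the uniform convergence in (b). If $x$ is also an almost common fixed point, the left-hand side equals $\|x-p\|$, whence $x=p$. □

*Proof of Theorem 2.2.* Let $T\in\mathcal F$ and $z\in F$. For $m\ge n$,

$$\|\widetilde T^mz-\widetilde T^nz\|=\|\widetilde T^n(\widetilde T^{m-n}z)-\widetilde T^nz\|\le d_n(T)\to0.$$

Hence $\{\widetilde T^nz\}_{n=1}^\infty$ converges to a point $x_T$ of the complete set $F$, and $\widetilde Tx_T=x_T$ by continuity. Consequently,

$$\|\widetilde T^nx-x_T\|\le d_n(T)\to0\qquad\text{for all }x\in K.$$

This gives the uniform convergence and shows that every fixed point of $\widetilde T$ equals $x_T$. In particular, every almost common fixed point of $T$ equals $x_T$. □

**Remark 4.1.** In each theorem our set $\mathcal F$ is the largest possible, because the conclusion itself forces $d(T)=0$. The constant $2$ in (3.3) is also optimal. Indeed, let $X=\mathbb R$, $K=F=[-1,1]$ and $z=0$, and let every $S_i(\omega)=T_i(\omega)$ be the identity. Then $d(S)=2$, while the family (3.1) satisfies $\rho(S,A)=\gamma$.
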